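# Worst-case link load in distributed model predictive control: the rate $O(\frac{1}{k^2})$ is optimal up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many bits the busiest link of a network must carry to solve the sparse, strongly convex quadratic programs of distributed Model Predictive Control (MPC). For normalized problems with boundedly many variables, constraints and neighbors per unit, accelerated dual decomposition reaches squared error $\varepsilon$ with $O(\varepsilon^{-1/2})$ numbers per link. We prove that, in the worst case, this is optimal up to logarithmic factors among all randomized protocols with time-stamped messages. This holds even if local computation is unlimited and all matrices are known off-line. The hard networks have size quasi-polynomial in $1/\varepsilon$, and their only inequality constraints are bounds on single variables. On some networks with at most $M$ units, squared error $M^{-4}$ requires nearly $\sqrt M$ bits on a link. In contrast, if the matrices are known and there are only linearly independent equality constraints, an expected $O(\log M)$ real numbers per link give the exact solution, whatever the conditioning.

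*Keywords:* Distributed optimization, Communication complexity, Accelerated gradient algorithm, Model predictive control

## 1. Introduction

Dual gradient methods are attractive in distributed MPC because an iteration requires only a few numbers to be exchanged between neighbors. Their drawback is the number of iterations. Giselsson, Doan, Keviczky, De Schutter and Rantzer [1] applied the accelerated method of [2, 3] to the dual problem and proved that the squared primal error after $k$ iterations is $O(\frac{1}{k^2})$. To reach squared error $\varepsilon$, each link then carries $O(\varepsilon^{-1/2})$ numbers in every sampling period.

Accelerated methods are known to be optimal in terms of oracle calls [4, 5], and in terms of communication rounds for several classes of decentralized first-order methods [6, 7]. Such results do not settle how much has to be transmitted. Information needs many rounds to cross a long chain, although each link may be used only once. A predictive controller is also not restricted to oracle calls. Its matrices are fixed at the design stage, and only the right-hand side changes with the state. Much effort has gone into reducing communication in distributed MPC, see e.g. [8, 9, 10], and one might hope that off-line computation removes most of the traffic.

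In this work we show that it does so for equality constraints, but not for inequality constraints. The results concern problems with boundedly many variables, constraints and neighbors per unit, and $\varepsilon$ refers to the normalization in Section 2.

The main result is that on some networks, of size $\exp(O(\log^3\frac1\varepsilon))$, every protocol sends $\varepsilon^{-1/2}/\log^{O(1)}\frac1\varepsilon$ bits over some link. The protocol may be randomized, event-triggered and tailored to the matrices. A time stamp is counted as part of each message. Thus the algorithm in [1] has optimal worst-case link load up to logarithmic factors. We also give an exact algorithm for equality-constrained problems with known matrices that sends an expected $O(\log M)$ numbers over each link, where $M$ is the number of units. With bounds on the variables, accuracy $M^{-4}$ can require $\sqrt M/\log^{O(1)}M$ bits. Inequality constraints can therefore raise the required bandwidth exponentially.

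Related to our work is the study of bit complexity in convex optimization, initiated in [11] and continued in [12, 13, 14]. The lower bounds there are expressed in the dimension of a shared decision vector and the number of digits. To our knowledge, none of them gives the accelerated rate for sparse problems with local data of constant size. For unconstrained control, exact message passing on clique trees is developed in [15], and approximation by spatial truncation in [16].

The lower bound has two ingredients. The first is a two-party bound for a feedback loop of dense unitary matrices. It uses a rectangle argument of relative discrepancy type [17], and iterative refinement as in the query bounds of [18, 19]. A nearly quadratic bound based on product partitions appears, for membership queries, in [20]. The second ingredient replaces a dense unitary matrix by a sparse network with almost no loss in conditioning. This is a linear-algebraic form of the unitary synthesis problem [21]. The idea of the recursion used for it should be credited to [22], which we cite from memory. We give a complete proof and use no statement from that work. The algorithm for equality constraints combines hierarchical low-rank multiplication [23] with the decomposition trees of [24].

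Section 2 describes the problem and the communication model, and Section 3 presents the two ingredients. The lower bound is proved in Section 4. Equality constraints are treated in Section 5. Section 6 interprets the results in MPC terms, and Section 7 concludes.

## 2. Problem Setup

As in [1], we consider

$$
\min_x\ \tfrac12x^THx+g^Tx+\gamma\|Px-p\|_1\qquad\text{s.t.}\quad A_1x=B_1,\quad A_2x\le B_2, \tag{1}
$$

where $x=[x_1^T,\dots,x_M^T]^T$, $M\ge2$, and $H=\mathrm{blkdiag}(H_1,\dots,H_M)$ is positive definite. Let $\mathcal A=[A_1^T\ A_2^T\ P^T]^T$ and $\mathcal B=[B_1^T\ B_2^T\ p^T]^T$. The dual problem is to minimize

$$
f(z)=\tfrac12(\mathcal A^Tz+g)^TH^{-1}(\mathcal A^Tz+g)+\mathcal B^Tz
$$

over the set $Z$ in which the multipliers for $A_1$ are free, those for $A_2$ are non-negative, and those for $P$ lie in $[-\gamma,\gamma]$. A minimizer $z^*$ gives the primal solution $x^*=-H^{-1}(\mathcal A^Tz^*+g)$.

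Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and a contraction is a matrix of norm at most one. The letter $c$ denotes positive absolute constants that may differ between occurrences. Constants in $O(\cdot)$ depend at most on the number $d$ below.

**Assumption 1.** *The $M$ computational units are the nodes of a graph of degree at most $d$, whose edges are the links. Unit $i$ owns $x_i$, which has at most $d$ entries, and at most $d$ rows of $\mathcal A$. These rows involve only variables of $i$ and its neighbors.*

**Assumption 2.** *We have $H=I$, $g=0$ and $\|\mathcal A\|\le1$.*

Under Assumption 2 we call $\mathcal B$ *admissible* if the dual problem has a solution with $\|z^*\|\le1$.

**Remark 1.** *This normalization is obtained by affine changes of the local variables and by scaling. It means that the squared error is measured relative to a bound on $\|\mathcal AH^{-1}\mathcal A^T\|\,\|z^*\|^2$, the quantity that appears in [1, Theorem 1].*

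The graph together with $H$, $\mathcal A$ and $\gamma$ is called the *model*, and it is known to all units. Each unit knows only its own entries of $\mathcal B$.

A *protocol* runs for an arbitrary finite number of synchronous rounds. In each round, a unit may send a non-empty binary string over each of its links, or stay silent. Its actions and its final output $\hat x_i$ are arbitrary measurable functions of its data, the messages received and shared random variables. A message of length $b$ sent in round $t\ge1$ is charged $b+\log_2t$ bits. Without this time stamp, unlimited information could be encoded in the waiting time before a single bit.

A protocol has *accuracy* $\varepsilon$ if $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ for every admissible $\mathcal B$. Its *load* is the supremum, over admissible $\mathcal B$ and over links, of the expected number of bits charged on the link. For a given model, $\ell(\varepsilon)$ is the infimum of the load over all protocols with accuracy $\varepsilon$.

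The next proposition is the result of [1] with rounded messages. All propositions are proved in the Appendix.

**Proposition 1.** *Under Assumptions 1 and 2, $\ell(\varepsilon)=O(\varepsilon^{-1/2}\log(M/\varepsilon))$ for $0<\varepsilon\le\frac12$.*

## 3. Unitary feedback loops

In this section we introduce a dense problem that is hard for two parties, and the tools needed to embed it in a sparse model.

### 3.1. Formulation of the two-party problem

Let $\mathcal U_m$ be the group of unitary $m\times m$ matrices and let $\theta=1-1/m$. The first party holds $U\in\mathcal U_m$ and $b\in\mathbb C^m$, and the second holds $V\in\mathcal U_m$. They want to approximate

$$
y=(I-\theta VU)^{-1}b. \tag{2}
$$

**Proposition 2.** *Let $m$ be sufficiently large. Suppose that a randomized two-party protocol exchanges at most $q$ bits and that, whenever $\|y\|\le1$, the first party obtains $\hat y$ with $\|\hat y-y\|\le\frac1{10}$ with probability at least $\frac23$. Then $q\ge c\,m^2/\log^2m$.*

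If the parties are joined by $O(m)$ links, some link must carry nearly $m$ bits. The condition number of (2) is $O(m)$, so this is the relation we are after. The difficulty is to keep it under Assumption 1. For instance, realizing $U$ by plane rotations takes of order $m$ stages, which multiplies the condition number by $m$.

### 3.2. Sparse realizations

**Proposition 3.** *Let $m$ be sufficiently large and $s=\lceil6\log_2m\rceil$. Every $U\in\mathcal U_m$ is within $m^{-5}$ of a product of $O(\log^3m)$ contractions of dimensions at most $\exp(O(\log^3m))$. Each factor has at most $s$ non-zero entries in every row, or at most $s$ in every column. The number of factors, their dimensions and which alternative holds do not depend on $U$.*

The model must not depend on $U$, so we also need to select the factors by switches. A *pattern* is a set of matrix positions with at most two in each row and each column. A *layer* is a complex matrix supported on a pattern, with entries of modulus at most one. Its norm is at most two.

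A *switched realization* of order $m$, depth $h$, gain $\Gamma\ge1$ and width $w$ is a sequence of pairs $(Q_t^0,Q_t^1)$, $t=1,\dots,h$, with the following properties. The two matrices in a pair are layers with a common pattern and dimensions at most $w$. For every $U\in\mathcal U_m$ we can form matrices $Q_t$, taking each row from the same position in $Q_t^0$ or $Q_t^1$, such that

$$
\|Q_h\cdots Q_1-U\|\le m^{-4},\qquad \|Q_t\cdots Q_{t'}\|\le\Gamma\quad(1\le t'\le t\le h). \tag{3}
$$

**Proposition 4.** *For all sufficiently large $m$ there are switched realizations of order $m$ with*

1. *$h=O(\log^7m)$, $\Gamma=O(\log m)$ and $w=\exp(O(\log^3m))$;*
2. *$h=O(\log^2m)$, $\Gamma=O(\sqrt m)$ and $w=O(m^2)$.*

## 4. Lower bound on the link load

We now build a model from a switched realization. Set $Q^j_{h+t}=Q_t^j$ and introduce complex vectors $u=(u_0,\dots,u_{2h})$ of matching dimensions, so that $u_0,u_h,u_{2h}\in\mathbb C^m$. For $j=0,1$ define a square matrix $K^j$ by

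$$
(K^ju)_0=u_0-\theta u_{2h},\qquad (K^ju)_t=u_t-Q_t^ju_{t-1}\quad(1\le t\le2h).
$$

Every matrix obtained by taking each row from $K^0$ or $K^1$ has norm at most three. We identify $\mathbb C$ with $\mathbb R^2$ and consider

$$
\begin{aligned}
\min_{x=(u,\sigma^0,\sigma^1)}\quad&\tfrac12\|x\|^2\\
\text{s.t.}\quad&K^ju-\sigma^j=\alpha\bar b,\qquad -\beta^j\le\sigma^j\le\beta^j,\qquad j=0,1,
\end{aligned} \tag{4}
$$

where $\bar b=(b,0,\dots,0)$, $\alpha>0$, and the bounds apply to each real coordinate.

There is one unit for each complex coordinate of $u$. It owns this coordinate, the corresponding coordinates of $\sigma^0$ and $\sigma^1$, and the corresponding rows. The links are given by the patterns and by the coupling of $u_0$ with $u_{2h}$. Each unit has six real variables, twelve real rows and at most four neighbors, and $M\le(2h+1)w$. The constraint matrix has norm at most $3\sqrt2+\sqrt3<6$. After dividing all rows by six, the model satisfies Assumptions 1 and 2 with $d=12$.

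**Theorem 1.** *There are models satisfying Assumptions 1 and 2 with $d=12$ that have the following properties.*

1. *For every sufficiently small $\varepsilon$ there is a model with at most $\exp(O(\log^3\frac1\varepsilon))$ units for which*
$$
\ell(\varepsilon)\ge\frac{c\,\varepsilon^{-1/2}}{\log^{20}(1/\varepsilon)}.
$$
2. *For every sufficiently large $M$ there is a model with at most $M$ units for which*
$$
\ell(M^{-4})\ge\frac{c\sqrt M}{\log^5M}.
$$

*In these models there is no 1-norm term, $A_1$ has full row rank, and all inequalities are bounds on single variables. The lower bounds persist if only right-hand sides satisfying Slater's condition are admitted.*

*Proof.* We show that for every switched realization of sufficiently large order $m$, the model (4) satisfies

$$
\ell(\varepsilon)\ge\frac{c\,m}{\log^3m}\qquad\text{whenever}\qquad\varepsilon\le\frac{c}{m^2h^3\Gamma^{12}}. \tag{5}
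$$

*The data.* Let $U,V,b$ be an instance of (2) with $\|y\|\le1$. Select rows so that $Q_1,\dots,Q_h$ satisfy (3) for $U$, and $Q_{h+1},\dots,Q_{2h}$ satisfy (3) for $V$. Taking the first valid selection in a fixed list makes this choice measurable. For $t=0$, select the rows of $K^0$.

Let $K$ and $\sigma$ consist of the selected rows and their slack variables, and let $K'$ and $\sigma'$ consist of the others. Set the bounds on $\sigma$ to a small number $\tau>0$, and the bounds on $\sigma'$ to one. The numbers $\alpha$ and $\tau$ are fixed below and do not depend on the instance.

*Conditioning.* Put $\tilde W=Q_{2h}\cdots Q_1$. Then $\|\tilde W-VU\|\le3m^{-4}$, and hence $\|(I-\theta\tilde W)^{-1}\|\le2m$. The equation $Ku=e$ has the solution

$$
\begin{aligned}
u_0&=(I-\theta\tilde W)^{-1}\Big(e_0+\theta\sum_{t'=1}^{2h}Q_{2h}\cdots Q_{t'+1}e_{t'}\Big),\\
u_t&=Q_t\cdots Q_1u_0+\sum_{t'=1}^tQ_t\cdots Q_{t'+1}e_{t'}.
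\end{aligned}
$$

All products of consecutive $Q_t$ have norm at most $\Gamma^2$. Each block of $K^{-1}$ therefore has norm at most $3m\Gamma^4$, and

$$
\|K^{-1}\|\le\Lambda:=3(2h+1)m\Gamma^4.
$$

The vector $u^\circ=K^{-1}\bar b$ satisfies $\|u_0^\circ-y\|\le6m^{-3}$ and $\|u^\circ\|\le2\sqrt{2h+1}\,\Gamma^2$.

*Admissibility.* Let $\tau=\alpha/(100\Lambda\sqrt{2M})$ and omit, for the moment, the bounds on $\sigma'$. Every feasible point satisfies $u=\alpha u^\circ+K^{-1}\sigma$ and $\sigma'=(K'-K)u+\sigma$. Thus

$$
\|u-\alpha u^\circ\|\le\alpha/100,\qquad\|x\|=O(\alpha h^{1/2}\Gamma^2). \tag{6}
$$

The relaxed problem is a feasible, strongly convex quadratic program, so it has a solution and multipliers. Before the rows are scaled, stationarity reads

$$
u+K^T\zeta+K'^T\zeta'=0,\qquad\sigma'-\zeta'=0,\qquad\sigma-\zeta+\mu^+-\mu^-=0.
$$

Since $\tau>0$, the bound multipliers $\mu^+$ and $\mu^-$ have disjoint supports. Solving in turn for $\zeta'$, $\zeta$ and $\mu^\pm$ shows that the multiplier vector has norm $O(\Lambda\|x\|)=O(\alpha mh^{3/2}\Gamma^6)$.

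Choose $\alpha=c/(mh^{3/2}\Gamma^6)$ with $c$ so small that the multiplier vector of the scaled problem has norm at most one, and that $\|x\|<1$ in (6). The omitted bounds are then inactive. Hence this is also the solution of (4), and the right-hand side is admissible. The feasible point with $\sigma=0$ satisfies all bounds strictly, so Slater's condition holds.

*Simulation.* Take a protocol with accuracy $\varepsilon\le\alpha^2/4000$ and load $\ell$. The first party simulates the units of $u_0,\dots,u_h$, and the second party simulates the rest. Each party knows the data of its units, and at most $3m$ links join the two groups.

By Markov's inequality, with probability at least $0.8$ these links are charged at most $30m\ell$ bits in total and $\|\hat x-x^*\|\le\alpha/20$. In that event, (6) gives

$$
\|\hat u_0/\alpha-y\|\le\tfrac1{20}+\tfrac1{100}+6m^{-3}\le\tfrac1{10}.
$$

Silent rounds are skipped as follows. Each party computes the next round in which its group would send across the cut if nothing further arrived. One bit from each party reveals whether there is such a round. If so, for $j=0,1,2,\dots$ they tell each other whether their round is at most $2^j$. At the first positive answer, the round numbers that are at most $2^j$ are sent.

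The smaller of the two rounds, $t$, is the true next round with traffic across the cut. Finding it has cost $O(1+\log t)$ bits. The messages of that round are then sent with their lengths and the names of their links.

The simulation thus uses $O(\log m)$ bits per charged bit, plus $O(1)$ bits to stop. If it is cut off after $q=O((1+m\ell)\log m)$ bits, it satisfies the hypothesis of Proposition 2. This proves (5).

*Parameters.* For item 1, use the first realization in Proposition 4, for which $h^3\Gamma^{12}=O(\log^{33}m)$, and take $m=\lfloor\varepsilon^{-1/2}/\log^{17}(1/\varepsilon)\rfloor$. For item 2, use the second realization. It gives $O(m^2\log^2m)$ units and $m^2h^3\Gamma^{12}=O(m^8\log^6m)$, so we can take $m=\lfloor\sqrt M/\log^2M\rfloor$. Finally, the equality rows are linearly independent because each has its own slack variable. □

**Remark 2.** *For the models in item 1, Proposition 1 gives $\ell(\varepsilon)=O(\varepsilon^{-1/2}\log^3\frac1\varepsilon)$, so the two bounds match up to logarithms. In particular, for no $\delta>0$ can squared error $O(k^{-2-\delta})$ be guaranteed on all models with load $k\log^{O(1)}(Mk)$.*

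**Remark 3.** *If each row of the constraint matrix is known only to its owner, the same lower bounds hold without inequality constraints. The proof applies to minimizing $\frac12\|u\|^2$ subject to $\frac13Ku=\frac\alpha3\bar b$, where the solution is $\alpha u^\circ$ and the multiplier is $-3\alpha K^{-T}u^\circ$.*

## 5. Distributed algorithm for equality constraints

In this section the model is known, and (1) has neither inequalities nor a 1-norm term. For $\eta\ge0$ define

$$
T_\eta=\begin{bmatrix}H&A_1^T\\-A_1&\eta I\end{bmatrix},\qquad\xi=-\begin{bmatrix}g\\B_1\end{bmatrix},\qquad\Psi=T_\eta^{-1}.
$$

The inverse exists if $\eta>0$ or if $A_1$ has full row rank. For $\eta=0$ we have $(x^*,z^*)=\Psi\xi$.

Each coordinate belongs to a unit. For sets of units $S,S'$ we write $\Psi_{SS'}$ for the corresponding block of $\Psi$. We denote the complement of $S$ by $\bar S$, and the set of links leaving $S$ by $\partial S$. Components can be treated separately, so we take the graph to be connected.

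A *decomposition tree* is a rooted tree whose leaves are the units. Each tree vertex is hosted by a unit, each leaf by itself. Each tree edge is assigned a path in the graph between the two hosts. We identify a vertex with the set $S$ of leaves below it, and write $\pi_S$ for the path to its parent. Räcke [24] proved that every connected graph has a probability distribution on decomposition trees such that

$$
\mathbb E\sum_{S:\ e\in\pi_S}|\partial S|=O(\log M)\qquad\text{for every link }e. \tag{7}
$$

By concatenating and shortening paths, we may assume that all paths are simple and that no vertex has exactly one child.

Let $\Pi_S$ be the orthogonal projection onto the row space of $\Psi_{\bar SS}$. Below, $a_S$ is transmitted by its coordinates in an orthonormal basis of this space. Likewise, $v_S$ is transmitted by its coordinates in an orthonormal basis of the column space of $\Psi_{S\bar S}$. These bases depend only on the model and are computed off-line.

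**Algorithm 5.1.** ***Two-sweep algorithm***

*Draw a decomposition tree from the distribution in (7), using the shared randomness.*

1. *Each leaf $S$ sets $a_S=\Pi_S\xi_S$. Each other non-root vertex $S$ stacks the vectors received from its children and applies $\Pi_S$ to obtain $a_S$. In both cases $a_S$ is sent to the parent.*
2. *The root sets its vector $v$ to zero. Each vertex $S$ sends to each child $S'$ the vector*
$$
v_{S'}=(v_S)_{S'}+\sum_{S''}\Psi_{S'S''}a_{S''},
$$
*where $S''$ runs over the other children of $S$.*
3. *Unit $i$ outputs the primal part of $v_{\{i\}}+\Psi_{ii}\xi_i$.*

**Theorem 2.** *Suppose that Assumption 1 holds and that (1) has neither inequalities nor a 1-norm term.*

1. *If $A_1$ has full row rank, Algorithm 5.1 with $\eta=0$ returns $x^*$ exactly, for all locally known $g$ and $B_1$. The expected number of real numbers sent over each link is $O(\log M)$.*
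2. *Under Assumption 2, and without any rank condition, $\ell(\varepsilon)=O(\log M\,\log(M/\varepsilon))$ for $0<\varepsilon\le\frac12$.*

*Proof.* If $S'$ is a child of $S$, then $\xi_{S'}-\Pi_{S'}\xi_{S'}$ is annihilated by $\Psi_{\bar{S'}S'}$, and hence by $\Psi_{\bar SS'}$. Induction from the leaves gives $a_S=\Pi_S\xi_S$. Consequently $\Psi_{S'S''}a_{S''}=\Psi_{S'S''}\xi_{S''}$ in step 2, and induction from the root gives $v_S=\Psi_{S\bar S}\xi_{\bar S}$. The algorithm therefore evaluates $\Psi\xi$.

Let $J$ be the coordinate projection onto $S$. We have

$$
J\Psi-\Psi J=\Psi(T_\eta J-JT_\eta)\Psi.
$$

The matrix in parentheses has $O(|\partial S|)$ non-zero entries. The left-hand side contains the blocks $\Psi_{S\bar S}$ and $-\Psi_{\bar SS}$, so both have rank $O(|\partial S|)$. Thus $O(|\partial S|)$ numbers travel along $\pi_S$, and item 1 follows from (7).

For item 2 take $\eta=\varepsilon$. The symmetric part of $T_\varepsilon$ is at least $\varepsilon I$, so $\|\Psi\|\le1/\varepsilon$. Let $(x,z)=\Psi\xi$. Then $T_\varepsilon(x-x^*,z-z^*)=(0,-\varepsilon z^*)$, and taking the inner product with $(x-x^*,z-z^*)$ gives

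$$
\|x-x^*\|^2\le\varepsilon\|z-z^*\|-\varepsilon\|z-z^*\|^2\le\varepsilon/4.
$$

Since $\|\xi\|=\|A_1A_1^Tz^*\|\le1$, all exact messages have norm at most $1/\varepsilon$. Round the transmitted coordinates to multiples of $\delta$. Each rounding error reaches a given leaf through contractions and at most one block of $\Psi$. The tree has fewer than $2M$ vertices, so the messages and the output change by at most $O(M^3\delta/\varepsilon)$.

Words of $O(\log(M/\varepsilon))$ bits therefore keep the change in the output below $\sqrt\varepsilon/2$. There are $O(M^2)$ rounds, so a time stamp costs $O(\log M)$ bits. □

## 6. MPC Examples

Consider first finite-horizon linear-quadratic control of a network, with positive definite local weights and dynamics that couple only neighbors. Suppose that the degree, the horizon and the local dimensions are bounded. The dynamics and the initial condition are linearly independent equality constraints, and the measured state enters only through $B_1$. By Theorem 2, the centralized optimal input is obtained exactly. If a new tree is drawn in each sampling period, every link carries $O(\log M)$ numbers per period in the long run.

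Next, consider a network of integrators with state $\chi=(\chi_1,\chi_2)$, input $v$, and the one-step problem

$$
\min_v\ \tfrac12\|v\|^2\qquad\text{s.t.}\quad\chi(1)=\chi(0)+\mathcal Av,\quad\chi_1(1)=0,\quad\chi_2(1)\le0.
$$

The terminal constraints are local and fixed. Eliminating $\chi(1)$ gives (1) with $\mathcal B=-\chi(0)$. With $\mathcal A$ from (4), Theorem 1 therefore applies to every distributed implementation of this control law, including explicit MPC with tables of any size.

## 7. Conclusions

For normalized sparse problems, the worst-case link load of constrained distributed MPC is $\varepsilon^{-1/2}$, up to factors polylogarithmic in $1/\varepsilon$ and the network size. Accelerated dual decomposition attains it, and knowing the model off-line does not improve the exponent. With only equality constraints, the same knowledge reduces the expected load to polylogarithmic.

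The lower bound is asymptotic and concerns the busiest link of specially constructed networks. It does not exclude savings on particular topologies or on the average link. We have not determined whether networks of size polynomial in $1/\varepsilon$ suffice in item 1 of Theorem 1, or whether item 2 is tight.

## References

[1] P. Giselsson, M. D. Doan, T. Keviczky, B. De Schutter, A. Rantzer, A distributed optimization algorithm with convergence rate $O(1/k^2)$ for distributed model predictive control, Technical report 12-011, Delft Center for Systems and Control, 2012.

[2] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Mathematics Doklady 27 (1983) 372–376.

[3] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sciences 2 (2009) 183–202.

[4] A. Nemirovsky, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

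[5] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021) 1–35.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, in: ICML, 2017.

[7] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, D. Kovalev, Decentralized optimization with coupled constraints, in: ICLR, 2025.

[8] J. Mota, J. Xavier, P. Aguiar, M. Püschel, Distributed optimization with local domains: Applications in MPC and network flows, arXiv:1305.1885.

[9] Y. Pu, M. N. Zeilinger, C. N. Jones, Quantization design for distributed optimization, arXiv:1504.02317.

[10] G. Stomberg, A. Engelmann, T. Faulwasser, A distributed active set method for model predictive control, arXiv:2103.12681.

[11] J. N. Tsitsiklis, Z.-Q. Luo, Communication complexity of convex optimization, J. Complexity 3 (1987) 231–243.

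[12] S. S. Vempala, R. Wang, D. P. Woodruff, The communication complexity of optimization, arXiv:1906.05832.

[13] D. Alistarh, J. H. Korhonen, Towards tight communication lower bounds for distributed optimisation, arXiv:2010.08222.

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye, Improving the bit complexity of communication for distributed convex optimization, arXiv:2403.19146.

[15] S. Khoshfetrat Pakazad, A. Hansson, M. S. Andersen, I. Nielsen, Distributed primal-dual interior-point methods for solving tree-structured coupled convex problems using message-passing, Optimization Methods and Software 32 (2017) 401–435.

[16] S. Shin, Y. Lin, G. Qu, A. Wierman, M. Anitescu, Near-optimal distributed linear-quadratic regulator for networked systems, arXiv:2204.05551.

[17] A. Ganor, G. Kol, R. Raz, Exponential separation of information and communication for Boolean functions, J. ACM 63 (2016).

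[18] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, in: COLT, 2020.

[19] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[20] S. S. Vempala, A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model, arXiv:2609.30215.

[21] S. Aaronson, G. Kuperberg, Quantum versus classical proofs and advice, Theory of Computing 3 (2007) 129–157.

[22] OpenAI, preprint on polynomial-time unitary synthesis from a Boolean oracle, 2026. Cited from memory; bibliographic details not verified.

[23] S. Chandrasekaran, M. Gu, T. Pals, A fast ULV decomposition solver for hierarchically semiseparable representations, SIAM J. Matrix Anal. Appl. 28 (2006) 603–622.

[24] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, in: STOC, 2008, pp. 255–264.

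[25] M. Schmidt, N. Le Roux, F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, in: NIPS, 2011.

[26] E. Meckes, M. Meckes, Spectral measures of powers of random matrices, Electron. Commun. Probab. 18 (2013), no. 78.

[27] P. Diaconis, S. N. Evans, Linear functionals of eigenvalues of random matrices, Trans. Amer. Math. Soc. 353 (2001) 2615–2633.

[28] J. Bourgain, L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, Israel J. Math. 57 (1987) 137–224.

[29] A. Marcus, D. Spielman, N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, Ann. of Math. 182 (2015) 327–350.

## 8. Appendix

Here we prove the four propositions. For complex matrices, $^*$ denotes the conjugate transpose.

### 8.1. Proof for Proposition 1

Run [1, Algorithm 4.1] from $z^0=0$ with step size one, projecting onto $Z\cap\{\|z\|_\infty\le1\}$. This set contains $z^*$, and all transmitted numbers are $O(1)$. Rounding them to multiples of $\delta$ produces gradient errors $e_j$ of norm $O(\delta\sqrt M)$. By [25, Proposition 2], the accelerated method with such errors satisfies

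$$
f(z^k)-f(z^*)\le\frac{2}{(k+1)^2}\Big(\|z^*\|+2\sum_{j=1}^kj\|e_j\|\Big)^2.
$$

For $\delta=1/(k^2\sqrt M)$ this is $O(1/k^2)$. By [1, Proposition 2],

$$
\|-\mathcal A^Tz^k-x^*\|^2\le2\big(f(z^k)-f(z^*)\big).
$$

Evaluating $\mathcal A^Tz^k$ from rounded multipliers adds an error of norm $O(1/k^2)$. Hence $k=O(\varepsilon^{-1/2})$ iterations suffice, and each is charged $O(\log(Mk))$ bits per link. □

### 8.2. Proof for Proposition 2

Random unitary matrices below have the Haar distribution, and $r=\lfloor m/16\rfloor$. We use the following concentration inequality [26, Corollary 17]. There is an absolute $c_0>0$ such that every $\rho:\mathcal U_m\to\mathbb R$ that is 1-Lipschitz in the Frobenius norm satisfies

$$
\Pr[\rho\ge\mathbb E\rho+t]\le e^{-c_0mt^2},\qquad t\ge0. \tag{8}
$$

Put $\kappa=c_0m/32$.

**Lemma 1.** *Let $\varphi(U)=\sum X_{\mathcal I\mathcal J}\det U_{\mathcal I\mathcal J}$, where the sum is over all $r\times r$ submatrices and $\sum|X_{\mathcal I\mathcal J}|^2=1$. If $\kappa\ge4$, then $(\mathbb E|\varphi|^\kappa)^{1/\kappa}\le2^{1-r}$.*

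*Proof.* The expansion of the determinant of a sum gives

$$
\varphi(U+\Delta)=\sum_{|S|=|T|\le r}\det\Delta_{ST}\ \varphi_{ST}(U),\qquad
\varphi_{ST}(U)=\sum_{\mathcal I\supseteq S,\ \mathcal J\supseteq T}\pm X_{\mathcal I\mathcal J}\det U_{\mathcal I\setminus S,\,\mathcal J\setminus T}.
$$

Distinct minors of the same order $i$ are orthogonal, by invariance under diagonal unitary matrices. Each has second moment $1/\binom mi$, by permutation invariance and the Cauchy–Binet formula. For $i\le r$ this is at most $16^{-i}$. Therefore $\Xi(U)=\sum_{S,T}16^{-|S|}|\varphi_{ST}(U)|^2$ satisfies

$$
\mathbb E\,\Xi=\sum_{j=0}^r16^{-j}\binom rj^2\Big/\binom m{r-j}\le16^{-r}\binom{2r}r\le4^{-r}.
$$

The closed set $\mathcal G=\{\Xi\le2\cdot4^{-r}\}$ has probability at least $\frac12$. Let $\rho(U)$ be the Frobenius distance from $U$ to $\mathcal G$. Again by Cauchy–Binet,

$$
\sum_{S,T}16^{|S|}|\det\Delta_{ST}|^2\le\det(I+16\Delta^*\Delta)\le e^{16\|\Delta\|_F^2}.
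$$

Expanding $\varphi$ around a nearest point of $\mathcal G$ and applying the Cauchy–Schwarz inequality yields

$$
|\varphi(U)|\le\sqrt2\,2^{-r}e^{8\rho(U)^2}.
$$

Inequality (8) for $-\rho$ gives $c_0m(\mathbb E\rho)^2\le\ln2$. For $\rho$ it gives $\mathbb E\exp(\frac12c_0m(\rho-\mathbb E\rho)_+^2)\le2$. Since $\rho^2\le2(\mathbb E\rho)^2+2(\rho-\mathbb E\rho)_+^2$ and $8\kappa=c_0m/4$, we obtain $\mathbb Ee^{8\kappa\rho^2}\le2\sqrt2<3$. The claim follows from $\sqrt2\cdot3^{1/\kappa}\le2$. □

We now prove the proposition in three steps.

*Refinement.* Let $y^\circ=(I-\theta VU)^{-1}e_1$, where $e_1$ is the first unit vector, and let $\phi$ be the first entry of $y^\circ$. We have $\|y^\circ\|\le m$. Starting from $y_0=0$, the first party computes vectors $y_j$ with $\|y^\circ-y_j\|\le\rho_j:=m(3/4)^j$, until $\rho_j\le m^{-2}$.

In one stage, the parties exchange rounded values of $Uy_j$ and $VUy_j$. Since $\|y_j\|\le2m$, they need $O(m\log m)$ bits to determine the residual $e_1-(I-\theta VU)y_j$ to within $m^{-4}$. Let $b$ be this approximate residual divided by $2\rho_j$. The corresponding $y$ in (2) is within $1/m$ of $(y^\circ-y_j)/(2\rho_j)$, so $\|y\|\le1$.

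The parties run the given protocol independently $O(\log m)$ times. Except with probability $m^{-7}$, more than half of the answers are within $\frac1{10}$ of $y$. The first party picks an answer $\hat y$ that is within $\frac2{10}$ of more than half of the answers. Then $\|\hat y-y\|\le\frac3{10}$, and $y_{j+1}=y_j+2\rho_j\hat y$ has error at most $2\rho_j(\frac3{10}+\frac1m)\le\rho_{j+1}$. If no such answer exists, or if $\|y_{j+1}\|>2m$, the party sets $y_{j+1}=0$.

At the end the first party announces a rounded estimate $\hat\phi$ with $|\hat\phi|\le2m$. Except with probability $m^{-6}$, it is within $2m^{-2}$ of $\phi$. Hence $\mathbb E|\hat\phi-\phi|^2\le13m^{-4}$. The number of bits is always at most

$$
q'=O\big((q+m)\log^2m\big). \tag{9}
$$

Now let $U$ and $V$ be independent and Haar distributed. Fix the randomness of the protocol so that the mean square bound still holds.

*The answer is correlated with a sum of minors.* Let $W=VU$, and let $\psi$ be the sum of the principal $r\times r$ minors of $W$. This is the Schur function $s_{(1^r)}$ of the eigenvalues of $W$. Schur functions of partitions with at most $m$ parts are orthonormal under Haar measure, and

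$$
\operatorname{tr}W^r=\sum_{i=0}^{r-1}(-1)^is_{(r-i,1^i)},
$$

see e.g. [27]. Thus $\mathbb E|\psi|^2=1$ and $\mathbb E[\bar\psi\operatorname{tr}W^r]=(-1)^{r-1}$. For $j\ne r$ we have $\mathbb E[\bar\psi\operatorname{tr}W^j]=0$, by invariance under scalar phases.

By permutation invariance, all diagonal entries of $(I-\theta W)^{-1}=\sum_j\theta^jW^j$ have the same correlation with $\psi$. Hence $|\mathbb E\,\phi\bar\psi|=\theta^r/m\ge\frac{15}{16m}$. For large $m$ it follows that

$$
|\mathbb E\,\hat\phi\bar\psi|\ge\frac{15}{16m}-\frac4{m^2}\ge\frac1{2m}. \tag{10}
$$

*Short protocols have small correlation.* The transcripts partition $\mathcal U_m\times\mathcal U_m$ into at most $2^{q'}$ rectangles $\mathcal R=\mathcal R_1\times\mathcal R_2$, and $\hat\phi$ is constant on each.

Let $C_r(U)$ be the matrix of all $r\times r$ minors of $U$, so that $\psi=\operatorname{tr}(C_r(V)C_r(U))$. Put $N_i=\mathbb E[1_{\mathcal R_i}(U)C_r(U)]$. Testing $N_i$ against matrices of unit Frobenius norm, Hölder's inequality and Lemma 1 give

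$$
\|N_i\|_F\le2^{1-r}\Pr[\mathcal R_i]^{1-1/\kappa}.
$$

By independence, $|\mathbb E\,1_{\mathcal R}\psi|=|\operatorname{tr}(N_2N_1)|\le4^{1-r}\Pr[\mathcal R]^{1-1/\kappa}$. Summing over rectangles and using Hölder's inequality once more,

$$
|\mathbb E\,\hat\phi\bar\psi|\le2m\,4^{1-r}\,2^{q'/\kappa}.
$$

With (10) this gives $q'\ge\kappa\,(2r-2\log_2(4m))\ge cm^2$. The proposition now follows from (9). □

### 8.3. Proof for Proposition 3

We reduce one unitary matrix to many smaller ones that act in parallel, and then repeat the reduction.

*Frequencies.* There are positive integers $\nu_1,\dots,\nu_m\le(m+1)^{2s}$ such that different multisets of at most $s$ indices have different sums $\sum\nu_j$. Indeed, there are at most $(m+1)^s$ such multisets, and for independent uniform $\nu_j$ a given pair has equal sums with probability at most $(m+1)^{-2s}$.

Let $N$ be the least power of two above $s(m+1)^{2s}$, so that $\log N=O(\log^2m)$. Put $\omega=e^{2\pi\mathrm i/N}$ and let $\Phi=N^{-1/2}[\omega^{a\nu}]_{a,\nu=0}^{N-1}$ be the Fourier matrix.

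*A block of small norm.* There is an absolute $c_1\in(0,1]$ such that every complex $n\times n$ matrix $Y$ with zero diagonal has a principal submatrix of order at least $c_1n$ and norm at most $\|Y\|/4$. This goes back to [28]. It also follows by applying the paving theorem [29] to the Hermitian and skew-Hermitian parts of $Y$.

Let $U\in\mathcal U_n$ with $s<n\le m$, and apply this result to $U$ minus its diagonal, which has norm at most two. Choose two disjoint subsets of size $r=\lfloor c_1n/2\rfloor$ in the resulting index set, one for rows and one for columns. After separate permutations of the rows and the columns,

$$
U=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad D\in\mathbb C^{r\times r},\qquad\|D\|\le\tfrac12.
$$

*One reduction.* For $a=0,\dots,N-1$ let $Z_a=\operatorname{diag}(\omega^{a\nu_1},\dots,\omega^{a\nu_r})$ and

$$
R_a=(Z_a^*-D)^{-1},\qquad F_a=A+BR_aC,\qquad E_a=[\,I\ \ C^*R_a^*\,],\qquad E_a'=[\,I\ \ BR_a\,].
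$$

The matrix $F_a$ is the classical transfer function of a lossless feedback connection. It is unitary, because $U$ maps $(v,R_aCv)$ to $(F_av,Z_a^*R_aCv)$, and the second components have equal norms.

From $AC^*=-BD^*$ and $CC^*=I-DD^*$ we get

$$
F_aC^*=BR_a(I-Z_a^*D^*)=BR_aZ_a^*(R_a^*)^{-1}.
$$

Since also $B+BR_aD=BR_aZ_a^*$, it follows that

$$
E_a'U=[\,F_a\ \ BR_aZ_a^*\,]=F_aE_a. \tag{11}
$$

Moreover, $B^*B=I-D^*D$ and $Z_a^*R_a=I+DR_a$ give

$$
E_a'^*E_a'=I+\begin{bmatrix}0&BR_a\\R_a^*B^*&DR_a+R_a^*D^*\end{bmatrix}. \tag{12}
$$

The truncated Neumann series $\tilde R_a=\sum_{j=0}^{s-1}(Z_aD)^jZ_a$ is within $2^{1-s}$ of $R_a$. As a function of $a$ it contains only frequencies in $\{1,\dots,N-1\}$, so its average over $a$ is zero.

Let $E$ and $E'$ be the matrices obtained by stacking $N^{-1/2}E_a$ and $N^{-1/2}E'_a$, respectively, and let $F=\mathrm{blkdiag}(F_a)$. Averaging (12) gives $\|E'^*E'-I\|=O(2^{-s})$. By (11), $E'U=FE$. Hence

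$$
\|U-E'^*FE\|=O(2^{-s}),\qquad\|E\|=\|E'\|\le1+O(2^{-s}).
$$

Replace $R_a$ by $\tilde R_a$ in $E$ and $E'$, but not in $F$. Divide the two resulting matrices by $1+O(2^{-s})$ so that they are contractions, and write them as $(\Phi\otimes I)G$ and $(\Phi\otimes I)G'$. Then $G$ and $G'$ are contractions consisting of the stacked Fourier coefficients, and

$$
\|U-G'^*(\Phi^*\otimes I)F(\Phi\otimes I)G\|=O(2^{-s}). \tag{13}
$$

We claim that $G$ and $G'$ have at most $s$ non-zero entries in each row. The coefficient at frequency zero is a multiple of $[\,I\ \ 0\,]$. A non-zero frequency of $\tilde R_a$ corresponds to a unique multiset of at most $s$ indices. Every term of $\tilde R_a$ ends with the factor $Z_a$, so column $j$ of $B\tilde R_a$ contributes to this frequency only if $j$ belongs to the multiset. This proves the claim for $G'$. Every term of $\tilde R_a^*$ ends with $Z_a^*$, so the same argument with negative frequencies applies to $G$.

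The initial permutations only permute the columns of $G$ and $G'$. Thus (13) and the claim also hold for the original $U$.

*Recursion.* Apply (13) simultaneously to all blocks $F_a\in\mathcal U_{n-r}$, and continue in the same way. Direct sums preserve the norm bounds, the error bound and the row sparsity. The outer factors are contractions, so the errors of different levels add.

For large $m$, the order of the blocks shrinks by a factor at most $1-c_1/4$ per level. After $O(\log m)$ levels it is at most $s$, and the middle factor has at most $s$ non-zero entries per row. The total error is $O(2^{-s}\log m)\le m^{-5}$. All dimensions are at most $mN^{O(\log m)}=\exp(O(\log^3m))$.

Finally, the fast Fourier transform writes each of $\Phi$ and $\Phi^*$ as a product of $\log_2N$ unitary matrices with two non-zero entries per row. This gives $O(\log^3m)$ factors, whose dimensions and types depend only on $m$. □

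### 8.4. Proof for Proposition 4

*From sparse rows to layers.* Let $G$ be a contraction with at most $s'$ non-zero entries per row and dimensions at most $2^n$. Attach a complete binary tree of depth $n$ to each column and to each row. Its leaves stand for the entries of that column or row, padded with zeros. We compute $Gv$ by the following $2n+2$ layers.

1. Multiply $v_j$ by the norm of column $j$ and place the result at the root of that column's tree.
2. Move down the column trees in $n$ layers. The weight from a vertex to a child is the norm of the entries below the child divided by the norm of the entries below the vertex, with $0/0=0$.
3. Move from leaf $i$ of column $j$ to leaf $j$ of row $i$, with weight $G_{ij}/|G_{ij}|$, or with weight zero if $G_{ij}=0$.
4. Add along the row trees in $n$ layers. A tree edge has weight one if there is a non-zero entry below it, and weight zero otherwise.

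The patterns depend only on the dimensions. The layers in steps 1–3 are contractions. A product of consecutive layers in step 4 is a zero-one matrix with at most one non-zero entry per column and at most $s'$ per row, so its norm is at most $\sqrt{s'}$. For a matrix with sparse columns we use the adjoint construction.

For item 1, apply this to every factor in Proposition 3. We obtain $h_0=O(\log^6m)$ layers of dimensions $\exp(O(\log^3m))$. A product of consecutive layers consists of complete factors, which are contractions, and at most two incomplete ones. Its norm is therefore at most $\Gamma_0=s$.

For item 2, apply the construction directly to $G=U$ with $s'=m$. We obtain $h_0=O(\log m)$ layers of dimensions $O(m^2)$, and $\Gamma_0=\sqrt m$.

*From layers to switches.* Consider the list of $O(\log m)$ numbers

$$
\exp(2\pi\mathrm i\,2^{-j})\quad(1\le j\le s),\qquad\exp(-2^j)\quad(-s\le j\le s).
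$$

By binary expansion, every complex number of modulus at most one is within $O(2^{-s})$ of the product of a sublist. Round the entries at all positions of the patterns to such products. Each layer changes by at most $\delta=O(m^{-6})$ in norm. Expanding a product of consecutive layers in the perturbations shows that it changes by at most

$$
\Gamma_0\big((1+\Gamma_0\delta)^{h_0}-1\big)=O(h_0\Gamma_0^2m^{-6})=o(m^{-4}).
$$

Write each rounded layer as $\Sigma_1\Omega\Sigma_0$. Here $\Sigma_0$ copies the inputs to the positions of the pattern, $\Omega$ is diagonal and holds the entries, and $\Sigma_1$ adds within rows. The matrices $\Sigma_0$ and $\Sigma_1$ are layers of norm at most $\sqrt2$ that do not depend on $U$. For them we take $Q^0=Q^1$. The matrix $\Omega$ is obtained by selecting rows from the pairs $(I,\lambda I)$, with one pair for each number $\lambda$ in the list.

The depth is now $O(h_0\log m)$, and the width has at most doubled. A product of consecutive selected layers consists of a product of rounded layers and at most two incomplete pieces, each of norm at most two. Hence (3) holds for large $m$ with $\Gamma=4(\Gamma_0+1)$. □
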